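\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\BB{\mathcal B}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{The Cost of Localization for ReLU Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao and Zhou approximate a H\"older function on $[-1,1]^d$ by applying a Jackson operator and converting the result into a ReLU shallow network. The Jackson operator is local: it is far more accurate on a region where the function vanishes than on the whole cube. We determine how much of this property a shallow network with unrestricted parameters can keep. Let $d\geq2$ and $r<2d$, and consider $r$-smooth functions supported in $[-\frac12,\frac12]^d$. The width needed to reach error $\varepsilon$ on the cube and error $\delta\leq\varepsilon$ near its boundary has the exact order $\varepsilon^{-d/r}(\varepsilon/\delta)^{1/2}$ in $L_p$, $2\leq p<\infty$. In the uniform norm the same lower bound holds and is attained up to a logarithmic factor. Moreover, networks that converge at the optimal global rate cannot converge faster on even one small ball where the target is zero.
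\end{abstract}

\noindent{\it Keywords}: shallow neural networks, ReLU, localized approximation, lower bounds, H\"older space

\noindent{\it Mathematics Subject Classification (2020)}: 41A25, 41A30, 68T07

\section{Introduction}

Approximation by networks with one hidden layer is usually measured by a single norm on the whole domain. Let $\sigma(u)=\max\{0,u\}$ and $D=[-1,1]^d$. The ReLU shallow networks of width $m$ form the set
\begin{equation}
H_m=\Big\{\sum_{i=1}^m\beta_i\sigma(\alpha_i\cdot x-b_i):\ \alpha_i\in\RR^d,\ \beta_i,b_i\in\RR\Big\},
\end{equation}
and the standard targets are H\"older functions.

\begin{definition}
Let $r=s+\theta$ with $s\in\ZZ_+$ and $0<\theta\leq1$. The space $W^r_\infty(D)$ consists of the functions in $C^s(D)$ whose derivatives of order $s$ are H\"older continuous with exponent $\theta$. Its norm is the maximum of the $C^s$ norm and these H\"older constants.
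\end{definition}

Building on Klusowski and Barron \cite{KB}, Mao and Zhou \cite{MZ} obtained the uniform rate $m^{-\frac rd\frac{d+2}{d+4}}$, up to logarithms, for integers $r\leq d/2+2$. This was improved to $m^{-r/d}$ for $r<(d+3)/2$ by Yang and Zhou \cite{YZ} and Siegel \cite{Siegel}; see \cite{MSX,Wang} for Sobolev and Besov classes. Very smooth functions admit the rate $m^{-2}\log m$ \cite{SX}, and the exponent $2$ cannot be exceeded \cite{Yarotsky}. The lower bound $m^{-r/d}$ holds for continuously selected parameters \cite{DHM}, and VC-dimension arguments give $(m\log m)^{-r/d}$ for arbitrary ones \cite{YZ,MSX}. So the global exponent in the range considered by Mao and Zhou is essentially understood.

Their proof suggests a different kind of improvement. It first replaces $F$ by a Jackson polynomial $J_{N,s}(F)$ and then replaces this polynomial by a network. The first step is \textbf{local}. For any order $s\geq r$ its error is $O(N^{-r})$ everywhere, but only $O(N^{1-2s})$ at a positive distance from the support of $F$. The estimate for the second step has no such feature. Can the theorem be strengthened so that the network, too, is much more accurate where $F$ vanishes?

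Some obstruction is to be expected when $d\geq2$. Chui, Li and Mhaskar \cite{CLM94} showed that one hidden layer of threshold units cannot approximate the indicator of a cube with a bounded number of neurons. For a spline-like notion of localization and freely chosen activations, they proved in \cite{CLM96} that localization multiplies the width by a factor which is more than logarithmic in the accuracy, but smaller than any power of it. For ReLU, no nonzero element of $H_m$ has compact support \cite{HLXZ}, although infinitely wide networks of finite norm can \cite{Wojtowytsch}. We know of no earlier result that relates the width, the global error and the error away from the support.

We find this relation here. To make the error near the boundary $\lambda$ times smaller than the global error, the width has to be \textbf{multiplied} by $\sqrt\lambda$, at every level of accuracy.

The main work is the lower bound. Counting sign patterns of $H_m$ does not detect $\lambda$, and estimates by the norm of the weights are unavailable because the weights are arbitrary. As in \cite{OWSS}, we view a network as an atomic measure on the space of hyperplanes. If the network is small on a ball, the Fourier transform of this measure is small in a double cone. But an exponential sum with $K$ terms that is large at one frequency must be large again within $2K$ steps along every two-sided arithmetic progression through that frequency. We apply this fact in windows of size $1/N$, where typically $K\approx m/N^d$, to progressions that run inside the cone.

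\section{Main Results}

Throughout, $d\geq2$. Put
$$\Gamma=D\setminus\tfrac34D,\qquad \mathcal F_r=\big\{F:\ \|F\|_{W^r_\infty(D)}\leq1,\ F=0\hbox{ outside }\tfrac12D\big\}.$$
For $\lambda\geq1$ we give the error on $\Gamma$ the additional weight $\lambda$:
$$\mathcal E_p(m,\lambda)=\sup_{F\in\mathcal F_r}\ \inf_{f\in H_m}\big\{\|F-f\|_{L_p(D)}+\lambda\|f\|_{L_p(\Gamma)}\big\}.$$
Our first result says that this weight acts like a reduction of the width from $m$ to $m/\sqrt\lambda$. All results of this section are proved in Section \ref{proofs}.

\begin{theorem}\label{main}
Let $r>0$, $r\neq2d$, $2\leq p\leq\infty$ and $\kappa=\min\{r/d,2\}$. There are $c,C>0$, depending only on $d,r,p$, such that for all $m\in\NN$ and $\lambda\geq1$,
\begin{equation}\label{mainbound}
c\ \leq\ \frac{\mathcal E_p(m,\lambda)}{\min\{1,(\sqrt\lambda/m)^{\kappa}\}}\ \leq\ 
\begin{cases}C,&\hbox{if }p<\infty,\\ C(\log 2m)^{\kappa/4},&\hbox{if }p=\infty.\end{cases}
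\end{equation}
The lower bound also holds for $r=2d$.
\end{theorem}

Take $r<2d$, $p<\infty$ and $\lambda=\varepsilon/\delta$, where $0<\delta\leq\varepsilon$ and $\varepsilon$ is small. Then the least width with which every $F\in\mathcal F_r$ can be approximated within $\varepsilon$ on $D$ and within $\delta$ on $\Gamma$ is
\begin{equation}\label{width}
m\asymp\varepsilon^{-d/r}\,(\varepsilon/\delta)^{1/2}.
\end{equation}
The case $\delta=\varepsilon$ is the ordinary approximation problem, for which we get the lower bound without the logarithm of the VC argument. Our concern is the dependence on $\delta$. The cost $\varepsilon^{-d/r}$ of resolving the target and the cost $\delta^{-1/2}$ of piecewise linear approximation do not simply add. For example, if $d=2$, $r=1$ and $\delta=\varepsilon^4$, both equal $\varepsilon^{-2}$, while (\ref{width}) is $\varepsilon^{-7/2}$.

The lower bound comes from an explicit family of examples. Its main term involves the network on only one ball.

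\begin{theorem}\label{chirp}
Let $U\subset\Gamma$ be an open ball. There are $N_0\geq1$, a smooth function $\varphi$ supported in $\frac12D$ and a real quadratic polynomial $Q$ such that the functions $F_N=\varphi\cos(NQ)$ have the following property. For each $n\in\NN$ there is $c=c(d,U,n)>0$ such that
\begin{equation}\label{chirpbound}
\|F_N-f\|_{L_2(D)}+\Big(1+\frac m{N^d}\Big)^2\|f\|_{L_2(U)}+\frac{m^2}{N^n}\|f\|_{L_2(\Gamma)}\geq c
\end{equation}
for all $N\geq N_0$, $m\in\NN$ and $f\in H_m$.
\end{theorem}

This determines the best local rate that is compatible with a given global rate.

\begin{corollary}\label{cor}
Let $0<r<2d$, $0<s_0\leq r/d$, $A>0$, and let $U\subset\Gamma$ be an open ball. Put
$$s_1=s_0+2\Big(1-\frac{s_0d}r\Big).$$
There is $c>0$ such that for every large $m$ some $F\in\mathcal F_r$ satisfies
$$f\in H_m,\quad\|F-f\|_{L_2(D)}\leq Am^{-s_0}\quad\Longrightarrow\quad\|F-f\|_{L_2(U)}\geq c\,m^{-s_1}.$$
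Conversely, the rates $O(m^{-s_0})$ on $D$ and $O(m^{-s_1})$ on $\Gamma$ are attained simultaneously on $\mathcal F_r$, in $L_p$ for $2\leq p<\infty$ and up to a logarithmic factor in $L_\infty$.
\end{corollary}

At the optimal global exponent $s_0=r/d$ we have $s_1=s_0$, so no local gain is possible. At the exponent $s_0=\frac rd\frac{d+2}{d+4}$ of \cite{MZ}, the largest possible gain is $s_1-s_0=\frac4{d+4}$.

\section{Hyperplane Measures and Preliminary Analysis}

We write $x=(t,y)$ and $q=(q',q_d)$ for points of $\RR^{d-1}\times\RR$, and set $\jb q=1+|q|$,
$$\hat\phi(\zeta)=\int\phi(q)e^{-i\zeta\cdot q}dq,\qquad\|\phi\|_{(n)}=\max_{|\gamma|\leq n}\sup_q\jb q^n|D^\gamma\phi(q)|.$$
A family of functions $\phi_T$, $T\geq1$, is \emph{negligible} if $\|\phi_T\|_{(n)}\leq C_nT^{-n}$ for all $n$. The Fourier transform and its inverse preserve this property. Constants never depend on the network or on the parameters $m,N,T,L$ below. We fix $k=d+3$.

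Up to an additive constant, $f\in H_m$ is a sum of at most $m$ terms $\beta_i\sigma(\alpha_i\cdot x-b_i)$ with $(\alpha_i,b_i)\in Z:=S^{d-1}\times\RR$. Fix such a representation. For a function $\psi$ on $Z$ which is even, that is $\psi(-\alpha,-b)=\psi(\alpha,b)$, put
$$\mu_f(\psi)=\sum_i\beta_i\psi(\alpha_i,b_i).$$
For a compact set $E$, let $Z(E)$ consist of those $(\alpha,b)$ for which the hyperplane $\alpha\cdot x=b$ meets $E$. Define
$$\Lambda_f(E)=\sup\big\{|\mu_f(\psi)|:\ \psi\hbox{ even},\ \psi=0\hbox{ outside }Z(E),\ \|\psi\|_{C^k(Z)}\leq1\big\}.$$
This quantity increases with $E$ and is at most $\sum_i|\beta_i|$.

A non-vertical hyperplane is a graph $y=q'\cdot t+q_d$. Accordingly, a function $\phi$ of $q\in\RR^d$ lifts to the even function
$$\phi^\sharp(\alpha,b)=|\alpha_d|\,\phi(-\alpha'/\alpha_d,\ b/\alpha_d),\qquad\phi^\sharp=0\ \hbox{ if }\alpha_d=0.$$
For bounded $b$, differentiating at most $k$ times costs at most a factor $C|\alpha_d|^{-2k}$, and $|\alpha_d|^{-1}\leq\jb q$. Hence $\phi^\sharp$ is $C^k$ across $\alpha_d=0$ when $\|\phi\|_{(2k+1)}<\infty$, and
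\begin{equation}\label{lift}
\|\phi^\sharp\|_{C^k(Z\cap\{|b|\leq b_0\})}\leq C_{b_0}\|\phi\|_{(2k+1)}.
\end{equation}

For a Schwartz function $\Phi$, let $R\Phi(q)=\int\Phi(t,q'\cdot t+q_d)\,dt$. Two integrations by parts in $y$ give
\begin{equation}\label{pairing}
\int_{\RR^d}f\,\partial_y^2\Phi\,dx=\mu_f\big((R\Phi)^\sharp\big).
\end{equation}
The value $(R\Phi)^\sharp(\alpha,b)$ is $\alpha_d^2$ times the surface integral of $\Phi$ over the hyperplane. It therefore equals $\frac{\alpha_d^2}{2\pi}\int\hat\Phi(u\alpha)e^{iub}du$, and there is $n$ depending only on $d$ with
\begin{equation}\label{radon}
\|(R\Phi)^\sharp\|_{C^k(Z)}\leq C\|\Phi\|_{(n)}.
\end{equation}

We shall also change coordinates by similarities $\Sigma x=x_0+\rho Ox$, with $x_0\in D$, $0<\rho\leq1$ and $O$ orthogonal. The network $f\circ\Sigma$ has weights $\rho\beta_i$, and its hyperplanes are obtained by the map
\begin{equation}\label{dualmap}
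(\alpha,b)\mapsto\big(O^\top\alpha,\ (b-\alpha\cdot x_0)/\rho\big).
\end{equation}
Composition with this map increases $C^k(Z)$ norms by at most $C\rho^{-k}$, and composition with its inverse by at most $C$. In particular,
\begin{equation}\label{scaling}
\Lambda_{f\circ\Sigma}(E)\leq C\rho^{1-k}\Lambda_f(\Sigma E),\qquad\|f\circ\Sigma\|_{L_2(E)}=\rho^{-d/2}\|f\|_{L_2(\Sigma E)}.
\end{equation}

The width enters through the following lemma. Its first step is a discrete form of an argument of Borwein and Erd\'elyi \cite{BE}. Let $\BB(s)$ be the union of the two closed balls of radius $s$ centred at $\pm e_d$.

\begin{lemma}\label{turan}
Let $S(\zeta)=\sum_{l=1}^Mc_le^{-i\zeta\cdot q_l}$ with $q_l\in\RR^d$ and $c_l\in\mathbb C$. If $T>0$ and $T\geq16|\zeta_0|$, then
$$|S(\zeta_0)|^2\leq C\sum_{j=1}^{2M}(jT)^{-d}\int_{jT\BB(1/8)}|S(\zeta)|^2d\zeta,$$
where $C$ depends only on $d$.
\end{lemma}

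\begin{proof}
Fix $\zeta$. The sequences $j\mapsto e^{-ij\zeta\cdot q_l}$ span a shift-invariant space $\mathcal V$ of dimension at most $M$. Let $I=\{1,\dots,2M\}$. The orthogonal projection of $\ell_2(I)$ onto $\mathcal V|_I$ has trace at most $M$, so its diagonal entry at some $j_0\in I$ is at most $\frac12$. Thus $|P(j_0)|^2\leq\frac12\sum_{j\in I}|P(j)|^2$ for all $P\in\mathcal V$. Taking $P(j)=S(\zeta_0+(j-j_0)\zeta)$ gives
$$|S(\zeta_0)|^2\leq\sum_{1\leq|j|\leq2M}|S(\zeta_0+j\zeta)|^2.$$
Now average over $|\zeta-Te_d|\leq T/16$. The point $\zeta_0+j\zeta$ runs over a ball of radius $|j|T/16$ contained in $|j|T\BB(1/8)$.
\end{proof}

Fix $\chi\in C_c^\infty(\{|q|<\frac14\})$ with $\chi=1$ for $|q|\leq\frac18$. The formula
$$\int\phi\,d\nu_f=\mu_f\big((\chi\phi)^\sharp\big)$$
defines a measure $\nu_f$ on $\RR^d$ with at most $m$ atoms. The next lemma is a quantitative version of the principle of visible singularities in limited-data tomography \cite{Quinto}.

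\begin{lemma}\label{visible}
For $f\in H_m$, $T\geq1$ and $n\in\NN$,
$$\|\hat\nu_f\|_{L_2(T\BB(1/4))}\leq CT^{\frac{d+3}2}\|f\|_{L_2(D)}+C_nT^{-n}\Lambda_f(D).$$
\end{lemma}

\begin{proof}
By duality it suffices to bound $\int g\,d\nu_f=\mu_f(\phi^\sharp)$, where $\phi=\chi g$, $\|g\|_2=1$, and $\hat g$ is supported in $T\BB(1/4)$. Note that $\|\phi\|_1+\|\phi\|_2\leq C$.

Choose a smooth $\vartheta$ supported in $\BB(1/2)$ and equal to $1$ on $\BB(1/3)$. Write $\phi=\phi_1+\phi_2$ with $\hat\phi_1=\vartheta(\cdot/T)\hat\phi$. A point $\zeta\notin T\BB(1/3)$ is at distance at least $c(T+|\zeta|)$ from the support of $\hat g$. Since $\hat\phi=(2\pi)^{-d}\hat\chi*\hat g$, the function $\phi_2$ is negligible, uniformly in $g$. Put
$$\Phi(t,y)=(2\pi)^{-d}\int_\RR\hat\phi_1(\eta t,\eta)\,|\eta|^{d-1}e^{i\eta y}d\eta.$$
This Schwartz function vanishes for $|t|\geq1$. The substitution $\xi=\eta t$ shows that $R\Phi=\phi_1$. Together with Plancherel's theorem in $y$, it also gives
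\begin{equation}\label{Phinorm}
\|\partial_y^j\Phi\|_2^2=C\int|\hat\phi_1(\xi,\eta)|^2|\eta|^{d-1+2j}d\xi\,d\eta\leq CT^{d+3},\qquad j=0,1,2.
\end{equation}
We can also write
$$\Phi(t,y)=T^d\int\phi(q)\,W\big(t,\,T(y-q'\cdot t-q_d)\big)\,dq,$$
where $W(t,u)=(2\pi)^{-d}\int\vartheta(\eta t,\eta)|\eta|^{d-1}e^{i\eta u}d\eta$ is a fixed Schwartz function that vanishes for $|t|\geq1$. If $|q|\leq\frac14$, $|t|\leq1$ and $|y|\geq\frac12$, then $|y-q'\cdot t-q_d|\geq|y|/4$. Take $\omega\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. It follows that $\Phi_2=(1-\omega(y))\Phi$ is negligible, while $\Phi_1=\omega(y)\Phi$ is supported in $D$.

Consider
$$\psi=\phi^\sharp-(R\Phi_1)^\sharp=\phi_2^\sharp+(R\Phi_2)^\sharp.$$
The first expression shows that $\psi$ vanishes outside $Z(D)$. The second, with (\ref{lift}) and (\ref{radon}), shows that $\|\psi\|_{C^k(Z)}\leq C_nT^{-n}$. By (\ref{pairing}) we have $\mu_f(\phi^\sharp)=\int_Df\,\partial_y^2\Phi_1+\mu_f(\psi)$, and (\ref{Phinorm}) completes the proof.
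\end{proof}

Lemma \ref{visible} is useful only if $\Lambda_f$ can be controlled without a bound on the weights. The next lemma provides such control, with the power of $m$ that we need.

\begin{lemma}\label{apriori}
For $0<\tau<1$ and $f\in H_m$ we have $\Lambda_f(\tau D)\leq C_\tau m^2\|f\|_{L_2(\Gamma)}$.
\end{lemma}

\begin{proof}
Let $L\geq1$. Apply Lemma \ref{turan} to $\hat\nu_f$ with $T=16L\jb\zeta$, and then Lemma \ref{visible}:
$$|\hat\nu_f(\zeta)|^2\leq C\sum_{j=1}^{2m}\Big((jT)^3\|f\|_{L_2(D)}^2+(jT)^{-2}\Lambda_f(D)^2\Big).$$
Hence $|\hat\nu_f(\zeta)|\leq C\jb\zeta^2\big(L^2m^2\|f\|_{L_2(D)}+L^{-1}\Lambda_f(D)\big)$.

An even $\psi\in C^k(Z)$ supported within distance $\frac1{20}$ of $\pm(e_d,0)$ equals $\phi^\sharp$, where $\phi$ is supported in $\{|q|\leq\frac18\}$ and $|\hat\phi(\zeta)|\leq C\jb\zeta^{-k}\|\psi\|_{C^k}$. Since $k=d+3$, Fourier inversion gives
\begin{equation}\label{onestep}
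|\mu_f(\psi)|\leq C\|\psi\|_{C^k}\big(L^2m^2\|f\|_{L_2(D)}+L^{-1}\Lambda_f(D)\big).
\end{equation}

We may assume $\tau\geq\frac78$. Let $\tau<\tau'<1$, $\rho=(\tau'-\tau)/\sqrt d$ and $(\alpha_0,b_0)\in Z(\tau D)$. Because $d\geq2$, the hyperplane $\alpha_0\cdot x=b_0$ contains a point $x_0$ of the boundary of $\tau D$. Choose $\Sigma x=x_0+\rho Ox$ with $Oe_d=\alpha_0$. Then $\Sigma D\subset\Gamma\cap\tau'D$, and (\ref{dualmap}) sends $(\alpha_0,b_0)$ to $(e_d,0)$. Apply (\ref{onestep}) to $f\circ\Sigma$ and use (\ref{scaling}). For even $\psi$ supported within distance $c\rho$ of $\pm(\alpha_0,b_0)$, we obtain
$$|\mu_f(\psi)|\leq C\rho^{-k}\|\psi\|_{C^k}\big(L^2m^2\|f\|_{L_2(\Gamma)}+L^{-1}\Lambda_f(\tau'D)\big).$$
An even partition of unity splits each test function in the definition of $\Lambda_f(\tau D)$ into at most $C\rho^{-d}$ such pieces, each of norm at most $C\rho^{-k}$. Therefore
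$$\Lambda_f(\tau D)\leq C_1\rho^{-3k}\big(L^2m^2\|f\|_{L_2(\Gamma)}+L^{-1}\Lambda_f(\tau'D)\big),$$
where $C_1\geq1$ depends only on $d$. The choice $L=2^{10k}C_1\rho^{-3k}$ yields
$$\Lambda_f(\tau D)\leq C(\tau'-\tau)^{-9k}m^2\|f\|_{L_2(\Gamma)}+2^{-10k}\Lambda_f(\tau'D).$$
Iterate this along $\tau_j=1-2^{-j}(1-\tau)$. The first terms form a convergent geometric series. The remainder after $j$ steps is at most $2^{-10kj}\sum_i|\beta_i|$, which tends to $0$.
\end{proof}

For the upper bound we need a counterpart of \cite[Lemma 1]{MZ} that converges at the rate $M^{-2}$. Its proof is in the appendix. Let $B$ be the ball of radius $2\sqrt d$ about the origin. Put $\ell_p(M)=1$ for $p<\infty$ and $\ell_\infty(M)=\sqrt{\log(M+3)}$.

\begin{lemma}\label{poly}
Let $2\leq p\leq\infty$, $M>0$, and let $P$ be an algebraic polynomial of degree at most $N\in\NN$. There is a network $f$ with at most $M$ neurons, possibly $f=0$, such that
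$$\|P-f\|_{L_p(D)}\leq C_p\,\ell_p(M)\,N^{2d}M^{-2}\|P\|_{L_\infty(B)}.$$
\end{lemma}

\section{Proof of the Main Results by Time-Frequency Analysis}\label{proofs}

The central step is to replace the factor $m^2$ of Lemma \ref{apriori} by $(1+m/N^d)^2$ for test functions that live at scale $1/N$. This is possible away from the places where the atoms are crowded. Put $n_0=4(d+1)$.

\begin{lemma}\label{local}
Let $f\in H_m$, $N\geq1$, $K=1+mN^{-d}$ and $\theta>0$. There is a set $X\subset\RR^d$ of measure at most $\theta$ such that, whenever $\|\Theta\|_{(n_0)}\leq1$ and $n\in\NN$,
$$\Big(\int_{\RR^d\setminus X}\Big|\int\Theta(N(q-z))\,d\nu_f(q)\Big|^2dz\Big)^{1/2}\leq C_{\theta,n}N^{\frac{3-d}2}\big(K^2\|f\|_{L_2(D)}+N^{-n}\Lambda_f(D)\big).$$
\end{lemma}

\begin{proof}
Write $\nu=\nu_f$ and let $q_i$ be its atoms. Fix a smooth $g$ supported in the unit ball with $\int g=1$, and define
$$S(z,\zeta)=\int g(N(q-z))\,e^{-iN\zeta\cdot(q-z)}d\nu(q),\qquad u(z)=\sup_\zeta\jb\zeta^{-2}|S(z,\zeta)|.$$
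The function $u$ is bounded and lower semicontinuous. Let $w(z)=N^d\jb{Nz}^{-n_0}$, so that $w*w\leq Cw$. We estimate $u*w$ by an absorption argument of the kind used for Peetre's maximal function \cite{Peetre}.

\emph{Step 1: $u*w$ controls all test functions.} We claim that
\begin{equation}\label{control}
\Big|\int\Theta(N(q-z))\,d\nu(q)\Big|\leq C\|\Theta\|_{(n_0)}(u*w)(z).
\end{equation}
Insert $1=N^d\int g(N(q-\tilde z))\,d\tilde z$ into the integral. Let $g_1\in C_c^\infty$ equal $1$ on the unit ball. For fixed $\tilde z$ we may replace $\Theta(N(q-z))$ by $\Theta_1(N(q-\tilde z))$, where $\Theta_1=g_1\,\Theta(\cdot+N(\tilde z-z))$. Since $n_0\geq k$,
$$|\hat\Theta_1(\zeta)|\leq C\|\Theta\|_{(n_0)}\jb\zeta^{-k}\jb{N(z-\tilde z)}^{-n_0}.$$
Fourier inversion of $\Theta_1$ and the bound $|S(\tilde z,-\zeta)|\leq\jb\zeta^2u(\tilde z)$ prove (\ref{control}).

\emph{Step 2: frequencies in the cone.} Fix a smooth even $\vartheta_1$ supported in $\BB(1/4)$ and equal to $1$ on $\BB(1/6)$. For $T\geq1$ define the function $\nu_T$ by $\hat\nu_T=\vartheta_1(\cdot/(NT))\hat\nu$. Define $S_T$ like $S$, with $\nu_T(q)\,dq$ in place of $d\nu(q)$.

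For $\zeta\in T\BB(1/8)$, the difference $S(z,\zeta)-S_T(z,\zeta)$ is the integral in (\ref{control}) with
$$\hat\Theta(\xi)=(1-\vartheta_1(\xi/T))\,\hat g(\xi+\zeta).$$
On the support of the first factor, $|\xi+\zeta|\geq c(T+|\xi|)$. So this $\Theta$ is negligible, uniformly in $\zeta$, and
\begin{equation}\label{cone}
T^{-d}\int_{T\BB(1/8)}|S(z,\zeta)|^2d\zeta\leq2v_T(z)^2+CT^{-2}(u*w)(z)^2,
\end{equation}
where $v_T(z)^2=T^{-d}\int_{\RR^d}|S_T(z,\zeta)|^2d\zeta$. By Plancherel's theorem and Lemma \ref{visible} at frequency $NT$,
\begin{equation}\label{vT}
\|v_T\|_2^2=CT^{-d}N^{-2d}\|\nu_T\|_2^2\leq C_nN^{3-d}\big(T^3\|f\|_{L_2(D)}^2+T^{-2}N^{-2n}\Lambda_f(D)^2\big).
\end{equation}

\emph{Step 3: absorption.} Let $M(z)$ be the number of atoms within distance $1/N$ of $z$. Then $S(z,\cdot)$ is an exponential sum with at most $M(z)$ terms. Let $L\geq32$. For $2^l\leq\jb\zeta<2^{l+1}$, apply Lemma \ref{turan} with $T=2^lL$, and then (\ref{cone}) at the scales $jT$. Since $\sum_jj^{-2}<\infty$, we get
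$$u\leq Cv+CL^{-1}\,u*w,\qquad\hbox{where}\quad v(z)^2=\sum_{l\geq0}2^{-4l}\sum_{j=1}^{2M(z)}v_{j2^lL}(z)^2.$$
Here $C$ depends neither on $L$ nor on the number of atoms. Convolve with $w$, use $w*w\leq Cw$, and fix $L$ large in terms of $d$. As $u*w$ is finite, the last term can be absorbed:
\begin{equation}\label{absorbed}
u*w\leq C\,v*w.
\end{equation}

\emph{Step 4: removing the crowded points.} The function $\sum_i\jb{N(z-q_i)}^{-d-1}$ has integral at most $CmN^{-d}\leq CK$. So the set $X$ where it exceeds $CK/\theta$ has measure at most $\theta$. If $z\notin X$, then for all $\tilde z$,
$$M(\tilde z)\leq C_\theta K\jb{N(z-\tilde z)}^{d+1}.$$
Thus $1+j/K\leq C_\theta\jb{N(z-\tilde z)}^{d+1}$ for every $j\leq2M(\tilde z)$, and
$$v(\tilde z)\leq C_\theta\jb{N(z-\tilde z)}^{3(d+1)}V(\tilde z),\qquad V^2=\sum_{l\geq0}2^{-4l}\sum_{j\geq1}(1+j/K)^{-6}v_{j2^lL}^2.$$
By the choice of $n_0$, outside $X$ we have $v*w\leq C_\theta V*w_1$, where $w_1(z)=N^d\jb{Nz}^{-d-1}$ and $\|w_1\|_1\leq C$. Finally, (\ref{vT}) and $\sum_jj^3(1+j/K)^{-6}\leq CK^4$ give
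$$\|V\|_2^2\leq C_nN^{3-d}\big(K^4\|f\|_{L_2(D)}^2+N^{-2n}\Lambda_f(D)^2\big).$$
The lemma follows from (\ref{control}), (\ref{absorbed}) and Young's inequality.
\end{proof}

It remains to find a target whose oscillation is spread evenly over an open set of hyperplanes through $U$.

\begin{proof}[Proof of Theorem \ref{chirp}]
In this proof constants may depend on $U$ and $n$. Let $x_0$ be the centre of $U$. Choose $\Sigma x=x_0+\rho Ox$ with $Oe_d\perp x_0$, and with $\rho$ so small that $\Sigma D\subset U$ and $\rho\sqrt d<\frac12$. Then $\Sigma^{-1}(0)$ has the form $(t_0,0)$, and the cube $D'=(t_0,0)+D$ satisfies $\Sigma D'\subset\frac12D$. Let $\tilde f=f\circ\Sigma$. By (\ref{scaling}) and Lemma \ref{apriori},
\begin{equation}\label{tilde}
\|\tilde f\|_{L_2(D)}\leq C\|f\|_{L_2(U)},\qquad\Lambda_{\tilde f}(D)+\Lambda_{\tilde f}(D')\leq Cm^2\|f\|_{L_2(\Gamma)}.
\end{equation}
Take a real smooth $\varphi_0$ supported in $D$ and equal to $1$ on $\frac12D$. Define $F_N=\tilde F\circ\Sigma^{-1}$, where
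$$\tilde F(t,y)=\varphi_0(t-t_0,y)\cos\big(N(y-\tfrac12|t-t_0|^2)\big).$$

Let $\varphi_1\in C_c^\infty(\{|t|<\frac12\})$ equal $1$ for $|t|\leq\frac14$, and let $n_1=n+2k+n_0$. Choose a complex-valued $h_0\in C_c^\infty(-1,1)$ such that $h=h_0^{(n_1)}$ satisfies
$$\int h''(s)e^{is}ds=2,\qquad\int h''(s)e^{-is}ds=0.$$
These are two independent linear conditions on $h_0$. For $z\in\RR^d$ put
$$\Phi_z(t,y)=\varphi_1(t-t_0)\,h\big(N(y-z'\cdot t-z_d)\big),\qquad\mathcal TG(z)=\int G\,\partial_y^2\Phi_z\,dx.$$
Let $Y_0$ be the ball $|z|\leq1/(16\jb{t_0})$. For $z\in Y_0$ and $N\geq4$, the function $\Phi_z$ is supported in $(t_0,0)+\frac12D$. We estimate $\mathcal T$ on the error, on the target and on the network.

For $G\in L_2(\RR^d)$ put $G_1=\varphi_1(t-t_0)G$. The Fourier transform of $\mathcal TG$ in the variable $z_d$ is $N\widehat{h''}(-\eta/N)\,\hat G_1(-\eta z',\eta)$. Since $|\widehat{h''}(s)|^2\leq C|s|^{d-1}$, the substitution $\xi=-\eta z'$ gives $\|\mathcal TG\|_2\leq CN^{(3-d)/2}\|G\|_2$. Taking $G=(\tilde F-\tilde f)\mathbf 1_{D'}$, we obtain
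\begin{equation}\label{Terror}
\|\mathcal T(\tilde F-\tilde f)\|_{L_2(Y_0)}\leq CN^{\frac{3-d}2}\|F_N-f\|_{L_2(D)}.
\end{equation}

For the target, integrate first in $y$ and then complete the square in $t$. For $z\in Y_0$, the conditions on $h$ and stationary phase give
\begin{equation}\label{Ttarget}
|\mathcal T\tilde F(z)|=N\Big|\int\varphi_1(t)e^{-iN|t-z'|^2/2}dt\Big|=(2\pi)^{\frac{d-1}2}N^{\frac{3-d}2}\big(1+O(N^{-1})\big).
\end{equation}
This is at least $N^{(3-d)/2}$ once $N\geq N_0$, where $N_0\geq4$ depends only on $\varphi_1$.

For the network, note that $R\Phi_z(q)=\Theta(N(q-z))$, where
$$\Theta(q)=\int\varphi_1(t-t_0)\,h(q'\cdot t+q_d)\,dt.$$
This function vanishes when $|q_d|>C\jb{q'}$. Integrating by parts $n_1$ times in the direction $q'$ shows that each of its derivatives is $O(\jb{q'}^{-n_1})$. Hence $\|\Theta\|_{(n_1)}\leq C$. By (\ref{pairing}),
$$\mathcal T\tilde f(z)=\int\Theta(N(q-z))\,d\nu_{\tilde f}(q)+\mu_{\tilde f}\big(((1-\chi)R\Phi_z)^\sharp\big).$$
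For $z\in Y_0$ the last test function vanishes outside $Z(D')$. On the support of $1-\chi$ we have $|q-z|\geq\jb q/18$, so by (\ref{lift}) its $C^k$ norm is at most $CN^{2k+1-n_1}\leq CN^{(3-d)/2-n}$. Apply Lemma \ref{local} to $\tilde f$ with $\theta=|Y_0|/2$, and let $Y=Y_0\setminus X$. By (\ref{tilde}),
\begin{equation}\label{Tnetwork}
\|\mathcal T\tilde f\|_{L_2(Y)}\leq CN^{\frac{3-d}2}\Big((1+mN^{-d})^2\|f\|_{L_2(U)}+m^2N^{-n}\|f\|_{L_2(\Gamma)}\Big).
\end{equation}
Since $|Y|\geq|Y_0|/2$, the triangle inequality in $L_2(Y)$ and (\ref{Terror})--(\ref{Tnetwork}) give (\ref{chirpbound}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the lower bound, for which it suffices to take $p=2$. Fix a ball $U\subset\Gamma$. There is $c_1>0$ such that $F=c_1N^{-r}F_N$ belongs to $\mathcal F_r$ for all $N\geq1$. Since $H_m$ is closed under scalar multiplication, Theorem \ref{chirp} with $n=2d$ gives
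\begin{equation}\label{scaled}
\|F-f\|_{L_2(D)}+(1+mN^{-d})^2\|f\|_{L_2(\Gamma)}\geq cN^{-r},\qquad f\in H_m,\ N\geq N_0.
\end{equation}
For $N=\max\{N_0,(m/\sqrt\lambda)^{1/d}\}$ we have $(1+mN^{-d})^2\leq4\lambda$, so
$$\mathcal E_2(m,\lambda)\geq c\min\{1,(\sqrt\lambda/m)^{r/d}\}.$$
For $N=N_0$ we have $(1+mN^{-d})^2\leq4m^2$, so (\ref{scaled}) also gives $\mathcal E_2(m,\lambda)\geq c\min\{1,\lambda/m^2\}$. Together these prove the lower bound for every $r>0$.

For the upper bound, put $\ell=\ell_p(m)$. We show that
\begin{equation}\label{upper}
\mathcal E_p(m,\lambda)\leq C\min\{1,(\lambda\ell/m^2)^{\kappa/2}\}.
\end{equation}
If $m^2<\lambda\ell$, take $f=0$. Assume that $m^2\geq\lambda\ell$.

Suppose that $G=\sum_{l\geq0}P_l$ uniformly on $B$, where $\deg P_l\leq2^l$. Put $A_l=(2^{2dl}\|P_l\|_{L_\infty(B)})^{1/3}$ and assume that $A=\sum_lA_l$ is finite. Apply Lemma \ref{poly} to each nonzero $P_l$ with $M=mA_l/A$. The sum $f$ of the resulting networks lies in $H_m$, and
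\begin{equation}\label{allocation}
\|G-f\|_{L_p(D)}\leq C\ell\sum_{l:\,A_l>0}A_l^3\,(mA_l/A)^{-2}=C\ell A^3m^{-2}.
\end{equation}

Let $F\in\mathcal F_r$, extended by zero. If $r>2d$, take $G=F$. Jackson's theorem for algebraic polynomials gives $P_l$ with $\|P_l\|_{L_\infty(B)}\leq C2^{-lr}$. Then $A\leq C$, and (\ref{upper}) follows because $F=0$ on $\Gamma$.

If $r<2d$, let $N=(m^2/(\lambda\ell))^{1/(2d)}\geq1$ and $G=F*N^d\Psi(N\cdot)$. Here $\Psi$ is smooth, is supported in $\frac14D$, has integral $1$, and has vanishing moments of orders $1,\dots,\lceil r\rceil$. Then $G=0$ on $\Gamma$, and
$$\|F-G\|_\infty\leq CN^{-r},\qquad\|G\|_{W^r_\infty}\leq C,\qquad\|G\|_{W^{2d+1}_\infty}\leq CN^{2d+1-r}.$$
Let $P_l$ be the successive differences of best polynomial approximations to $G$ on $B$ of degrees $2^l$. By Jackson's theorem,
$$A_l^3\leq CN^{2d-r}\min\{(2^l/N)^{2d-r},\ N/2^l\}.$$
So $A^3\leq CN^{2d-r}$, and (\ref{allocation}) gives $\|G-f\|_{L_p(D)}\leq CN^{-r}/\lambda$. Therefore $\|F-f\|_{L_p(D)}+\lambda\|f\|_{L_p(\Gamma)}\leq CN^{-r}$, which is (\ref{upper}).
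\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix an integer $n>2r/s_0$, and let $F=c_1N^{-r}F_N\in\mathcal F_r$ be as above. If $\|F-f\|_{L_2(D)}\leq Am^{-s_0}$, then also $\|f\|_{L_2(\Gamma)}\leq Am^{-s_0}$. Theorem \ref{chirp} gives
$$c_2N^{-r}\leq Am^{-s_0}(1+m^2N^{-n})+(1+mN^{-d})^2\|f\|_{L_2(U)}.$$
Define $N$ by $c_2N^{-r}=3Am^{-s_0}$. For large $m$ we have $N\geq N_0$ and $m^2N^{-n}\leq1$. Also $1+mN^{-d}\leq Cm^{1-s_0d/r}$. Hence $\|f\|_{L_2(U)}\geq cm^{-s_1}$. The converse is Theorem \ref{main} with $\lambda=m^{s_1-s_0}$.
\end{proof}

\section{Discussion}

The factor $\sqrt\lambda$ is specific to one hidden layer. If $\|F-f\|_{L_\infty(D)}\leq\varepsilon$, then
$$\sigma(f-\varepsilon)-\sigma(-f-\varepsilon)$$
is within $2\varepsilon$ of $F$ and vanishes wherever $F$ does. Thus two neurons in a second layer achieve what a single layer can approach only by multiplying its width by $(\varepsilon/\delta)^{1/2}$. The convolutional networks constructed in \cite[Corollary 1]{MZ} are affine on $D$ before their last layer. Our lower bounds therefore apply to them, with $m$ the width of that layer. They say nothing about general deep convolutional networks.

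Part of the obstruction holds for every target. Let $F\in L_2(D)$ be nonzero and vanish on $\Gamma$. Then $\partial_y^2F$ is a nonzero distribution supported in $\frac34D$, so $\int F\partial_y^2\Phi=1$ for some smooth $\Phi$ supported in $\frac78D$. By (\ref{pairing}) and Lemma \ref{apriori}, there is $c(F)>0$ with
$$\|F-f\|_{L_2(D)}+m^2\|f\|_{L_2(\Gamma)}\geq c(F)\qquad\hbox{for all }m\hbox{ and }f\in H_m.$$

Some cases remain open. For $p=\infty$ we do not know whether a logarithmic factor is needed in (\ref{mainbound}). For $r=2d$, the same construction has $A\leq C\log2N$, so it matches the lower bound only up to a power of $\log m$. Finally, the lower bound relies on Plancherel's theorem and does not cover $p<2$.

\section*{Appendix}

We prove Lemma \ref{poly}. We write the polynomial as a sum of $O(N^{d-1})$ ridge functions, following Petrushev \cite{Petrushev}. Each ridge function is then replaced by an unbiased random spline, so that the errors add in the square mean. The sampling is stratified, as in \cite{KB,MZ}. It also preserves the first moment of each stratum, an idea from zonoid approximation \cite{BL}.

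\begin{proof}[Proof of Lemma \ref{poly}]
Rescale so that $B$ is the unit ball and $D$ lies in the ball of radius $\frac12$. Assume that $\|P\|_{L_\infty(B)}=1$. If $M\leq C_0N^d$, with $C_0$ a large constant, then $f=0$ suffices. So let $M>C_0N^d$.

Let $U_l$ be the orthonormal polynomials for the weight $w_0(u)=(1-u^2)^{(d-1)/2}$ on $[-1,1]$. Let $d\alpha$ be the normalized measure on $S^{d-1}$, and put $a_l(\alpha)=\int_BP(x)U_l(\alpha\cdot x)\,dx$. By \cite[Theorem 3.1]{Petrushev}, there are numbers $0<\gamma_l\leq C(l+1)^{d-1}$ such that
$$P(x)=\sum_{l=0}^N\gamma_l\int a_l(\alpha)U_l(\alpha\cdot x)\,d\alpha,\qquad\|P\|_{L_2(B)}^2=\sum_{l=0}^N\gamma_l\int a_l(\alpha)^2d\alpha.$$
The integrands are polynomials in $\alpha$ of degree at most $2N$. By \cite{BRV}, there are points $\alpha_1,\dots,\alpha_J\in S^{d-1}$, with $N^{d-1}\leq J\leq CN^{d-1}$, whose equal-weight average integrates all such polynomials exactly. Put $g_j=J^{-1}\sum_l\gamma_la_l(\alpha_j)U_l$. Then
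$$P(x)=\sum_{j=1}^Jg_j(\alpha_j\cdot x),\qquad\sum_j\|g_j\|_{L_2(w_0)}^2=\frac1J\sum_l\gamma_l^2\int a_l^2\,d\alpha\leq C.$$
For polynomials $g$ of degree at most $N$ and $s\geq0$, the Gegenbauer differential equation gives
$$\int_{-1}^1|g'|^2(1-u^2)^{s+1}du\leq N(N+2s+1)\int_{-1}^1|g|^2(1-u^2)^sdu.$$
Let $I=[-\frac12,\frac12]$ and $V_j=\|g_j''\|_{L_1(I)}$. Applying this inequality twice, we find
\begin{equation}\label{Vj}
\sum_jV_j^2\leq CN^4.
\end{equation}

Let $n=\lfloor M/(10J)\rfloor\geq cMN^{1-d}$. On $I$, the function $g_j$ is an affine function plus $\int_I\sigma(u-b)g_j''(b)\,db$. We treat the positive and negative parts of $g_j''(b)\,db$ separately. Let $\varpi$ be one of them. Divide $I$ into at most $2n$ intervals, each of length at most $1/n$ and $\varpi$-mass at most $V_j/n$.

On an interval with positive mass and barycentre $\bar b$, draw two points $b_-<\bar b<b_+$ with law proportional to $(b_+-b_-)\,\varpi(db_-)\,\varpi(db_+)$. Replace $\varpi$ on this interval by the measure on $\{b_-,b_+\}$ with the same mass and barycentre. This random measure has the original one as its expectation, because $\int(b-\bar b)_+\,d\varpi=\int(\bar b-b)_+\,d\varpi$ on the interval. (This is the usual construction in the Skorokhod embedding.)

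For fixed $u$, the function $b\mapsto\sigma(u-b)$ is affine on all but at most one of the intervals. Only that interval contributes an error, and its contribution is at most $V_j/n^2$. We obtain a random univariate network $s_j$ with at most $8n+2\leq10n$ neurons such that, on $I$,
$$\EE s_j=g_j,\qquad|s_j-g_j|\leq2V_j/n^2,\qquad\operatorname{Lip}(s_j-g_j)\leq2V_j.$$

Choose the $s_j$ independently and put $f(x)=\sum_js_j(\alpha_j\cdot x)$. This network has at most $M$ neurons. By (\ref{Vj}) and Hoeffding's inequality, with $\Delta=CN^2/n^2\leq CN^{2d}M^{-2}$,
$$\operatorname{Prob}\{|P(x)-f(x)|>u\Delta\}\leq2e^{-u^2/2},\qquad x\in D,\ u>0.$$
For $p<\infty$ it follows that $\EE\|P-f\|_{L_p(D)}^p\leq C_p\Delta^p$, so a suitable realization exists. For $p=\infty$, the Lipschitz constant of $P-f$ on $D$ is at most $C\sqrt JN^2\leq CM^3\Delta$. A union bound over an $M^{-3}$-net with at most $CM^{3d}$ points gives a realization with $\|P-f\|_{L_\infty(D)}\leq C\Delta\sqrt{\log(M+3)}$.
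\end{proof}

\end{document}
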